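# Amortized Shadow Tomography: The Costs of Observables and of Timesteps Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing shadow tomography (CSST) reconstructs the time traces of all Pauli observables of weight at most $w$ to root-mean-square error $\epsilon$ from $\widetilde{\mathcal O}(3^ws/\epsilon^2)$ shots, provided each trace is $s$-sparse in a Fourier or cosine basis. Each of the factors $3^w$ and $s$ is necessary on its own. We ask whether they have to multiply, and show that they do not. On $n$ qubits, adaptively chosen single-qubit Pauli measurements solve the same task with $\widetilde{\mathcal O}(3^w/\epsilon^2+sn/\epsilon^4)$ shots. General single-copy measurements remove the factor $n$, using one round of adaptivity. The saving does not depend on sparsity. For any long sequence of states, all $4^n$ Pauli traces can be estimated with $\mathcal O(\epsilon^{-4})$ single-copy shots per timestep, although one state in isolation requires exponentially many. We prove lower bounds that match up to polylogarithmic factors, including the factor $n$ for single-qubit measurements once $w$ exceeds a constant times $\log^2(n/\epsilon)$. The product $3^ws$ is unavoidable if the measurements are nonadaptive or if every timestep must be estimated accurately.

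## I. Introduction

Experiments on quantum dynamics usually record many observables at many times. Let $\rho_j$ be the state of an $n$-qubit device at the $j$th of $N$ timesteps, and let $O_1,\dots,O_M$ be Pauli strings of weight at most $w$. The data of interest form the Pauli-signal matrix $S_{ij}=\operatorname{Tr}(O_i\rho_j)$. Following Barreto and Lidar [1], we require each row $\mathbf s_i$ to be estimated with root-mean-square error (RMSE) over time at most $\epsilon$.

Their CSST protocol takes local classical shadows [2] at $m=\widetilde{\mathcal O}(s)$ random timesteps and fills in the others by compressed sensing. Each sampled timestep costs $\widetilde{\mathcal O}(3^w/\epsilon^2)$ shots. For $n\ge2w$, no single-copy method does substantially better on an individual state. This suggests that the total cost must be the product of an observable factor $3^w$ and a time factor $s$.

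The error criterion, however, is a worst case over observables and an average over time. A proposed row can therefore be *checked* at a few random timesteps, and one set of shadows checks all proposed rows together. We show that good proposals can be *produced* without shadows. It suffices to measure $\mathcal O(n/\epsilon^2)$ adaptively chosen rows, which we call sentinels, and to predict the others from them.

To state the result, take the family of all strings of weight at most $w$. Let $T_{\rm na}$, $T_{\rm sq}$ and $T_{\rm sc}$ be the smallest shot budgets that give success probability $2/3$ on every sequence with $s$-sparse rows. The three budgets refer to nonadaptive single-copy, adaptive single-qubit, and adaptive single-copy protocols, respectively (see Sec. II B).

**Theorem I.1 (Shot complexity of the Pauli-signal matrix).** *Let $n\ge2w\ge2$, $1\le s\le N$ and $0<\epsilon\le1/10$. Then*

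$$
T_{\rm na}=\widetilde\Theta\Big(\frac{3^w s}{\epsilon^2}\Big),\qquad
T_{\rm sc}=\widetilde\Theta\Big(\frac{3^w}{\epsilon^2}+\frac{s\min\{3^w,\epsilon^{-2}\}}{\epsilon^2}\Big).
\tag{1}
$$

*If also $w\ge C\ln^2(n/\epsilon)$, for an absolute constant $C$, then*

$$
T_{\rm sq}=\widetilde\Theta\Big(\frac{3^w}{\epsilon^2}+\frac{s\,n}{\epsilon^4}\Big).
\tag{2}
$$

The tildes hide polynomials in $w$, $\log n$, $\log 2N$ and $\log(1/\epsilon)$. No power of $w$ is hidden in the second term of Eq. (2).

The case $s=N$ places no restriction on the states, so the improvement also applies to dynamics with no spectral structure. For $w=n/2$, fixed $\epsilon$ and long sequences, the cost per timestep falls from exponential in $n$ to linear in $n$, using the same measurement hardware as CSST.

Section II discusses earlier work and specifies the model. Section III presents the protocols, Sec. IV proves the lower bounds, and Sec. V concludes. Three constructions used in the lower bounds are given in the appendices.

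## II. Background

For a real vector $\mathbf u$ of any length $\ell$, write $\|\mathbf u\|_{\rm rms}=\|\mathbf u\|_2/\sqrt\ell$. A protocol succeeds if

$$
\max_i\|\widehat{\mathbf s}_i-\mathbf s_i\|_{\rm rms}\le\epsilon .
\tag{3}
$$

We set $d=2^n$ and write $D(\cdot\|\cdot)$ for classical or quantum relative entropy, in nats. The letter $c$ denotes a positive absolute constant that may change between occurrences. Throughout, $\epsilon\le1/10$, and the failure probability satisfies $\delta\le1/3$.

### A. Prior Work

#### 1. Tomography of time-dependent states

CSST [1] and the earlier framework of Schreiber, Eisert and Meyer [3] both use error criteria of the form (3). Both call a single-state procedure at every sampled time, so both have a multiplicative cost. We are not aware of an earlier protocol with an additive cost.

#### 2. Shadow tomography of a single state

Estimating all Pauli expectation values with single-copy measurements takes $\Omega(2^n/\epsilon^2)$ shots [4]. Chen, Gong and Ye [5] determined the single-copy cost of every Pauli family up to a logarithm. Two-copy measurements reduce it to $\mathcal O(\epsilon^{-4}\log M)$ [5, 6], and Li [7] achieves this in polynomial time with one more logarithm. Collective measurements need only $\mathcal O(\epsilon^{-2}\log^2M)$ copies [8]. All our protocols measure one copy at a time.

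Adaptivity is known to help for two-copy measurements and for certain structured states [9]. For single-copy Pauli estimation on one arbitrary state, it saves at most a logarithm [5].

#### 3. Learning most observables

Aaronson [10] showed that $\mathcal O(n)$ measurements predict *most* observables in a list at fixed accuracy, and Ref. [7] contains a dimension-free guarantee of this kind. The expensive part of shadow tomography is finding the exceptions [11]. Our observation is that under criterion (3) this expense can be shared among all timesteps.

We borrow the matrix multiplicative update from Ref. [12], Bell measurement against a known reference state from Refs. [5, 6], and Levin's multiscale sampling strategy [13].

### B. Signal and measurement model

Let $F$ be the unitary discrete Fourier transform (DFT) or the orthonormal type-II discrete cosine transform (DCT-II). A sequence $\rho_1,\dots,\rho_N$ is *$s$-sparse* if every $F\mathbf s_i$ has at most $s$ nonzero entries. This is the signal hypothesis of the end-to-end theorem in Ref. [1].

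In one shot, a *single-copy* protocol chooses a timestep $j$ and a finite-outcome POVM, and measures a fresh copy of $\rho_j$. It is *nonadaptive* if these choices, which may be random, do not depend on earlier outcomes. It is *single-qubit* if every POVM element is proportional to a pure product state. After refining outcomes, this class contains all qubit-by-qubit measurements with classical feed-forward.

## III. Estimation with an Additive Shot Cost

### A. Method overview

The protocol has three parts.

1. Select $m=\widetilde{\mathcal O}(s)$ timesteps, as in CSST.
2. On these timesteps, alternate between predicting rows from sentinel measurements and testing the predictions with shadows, until each row has an accepted prediction.
3. Extend the accepted rows to the full grid by compressed sensing.

Until Sec. III F we work only on the selected timesteps. Thus $\rho_1,\dots,\rho_m$ are arbitrary states and rows have length $m$.

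### B. Estimating and testing rows

For $v\ge1$, a *$v$-primitive* is a one-shot measurement that returns numbers $X_i$ with

$$
\mathbb EX_i=\operatorname{Tr}(O_i\rho),\qquad |X_i|\le v,\qquad \mathbb EX_i^2\le v .
$$

Local shadows have $v=3^w$ [2]. Direct measurement of one observable has $v=1$ for that observable. Any $M$ observables of norm at most one admit $v=M$, by measuring a random one and rescaling.

Average $k$ shots and clip the result to $[-1,1]$. The error $e$ is at most $2$ in magnitude. For $t\le2$, the denominator $2v+\frac43vt$ in Bernstein's inequality is at most $5v$. Hence

$$
\Pr(|e|>t)\le2\exp\big(-kt^2/(5v)\big)\qquad\text{for all }t\ge0 .
\tag{4}
$$

In the next two lemmas, $0<a\le1$ and $0<\gamma\le1/3$.

**Lemma III.1 (Estimation).** *With $\mathcal O\big(va^{-2}(m+\log(1/\gamma))\big)$ shots of a $v$-primitive, any given row is estimated to RMSE $a$, except with probability $\gamma$.*

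*Proof.* Take $k$ shots per timestep, with errors $e_j$. By Eq. (4), $\Pr[ke_j^2/(10v)>x]\le2e^{-2x}$, so $\mathbb E\exp(ke_j^2/(10v))\le3$. Independence gives

$$
\Pr\Big(\sum_je_j^2>ma^2\Big)\le3^m\exp\big(-kma^2/(10v)\big).
$$

Choose $k=\lceil10va^{-2}(\ln3+m^{-1}\ln(1/\gamma))\rceil$. ∎

The cost of testing, in contrast, does not depend on $m$.

**Lemma III.2 (Testing).** *Fix any list of pairs $(i,\mathbf h)$ with $\mathbf h\in[-1,1]^m$. There is a test that uses*

$$
\mathcal O\big(va^{-2}\log^2(2/a)\log(1/\gamma)\big)
$$

*shots of a $v$-primitive in total and has the following property for each pair, except with probability $\gamma$. It accepts the pair if $\|\mathbf s_i-\mathbf h\|_{\rm rms}\le a$, and rejects it if $\|\mathbf s_i-\mathbf h\|_{\rm rms}\ge23a$.*

*Proof.* Put $B=a^{-2}\ln(1/\gamma)$, and use the levels $b\in\{a,2a,4a,\dots\}\cap(0,1]$. At level $b$, draw $\lceil Bb^2\rceil$ independent uniform timesteps. For each draw, take $\lceil20vb^{-2}\ln(8/a^2)\rceil$ fresh shots. Summing over levels gives the stated cost. By Eq. (4), each resulting estimate $\widehat S_{ij}$ has error at most $b/2$, except with probability $a^2/4$.

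For a given pair, let $q_b$ be the fraction of level-$b$ draws with $|\widehat S_{ij}-h_j|>b$. Accept if

$$
Y=\sum_bb^2q_b\le12a^2 .
$$

Write $e_j=|S_{ij}-h_j|$. A draw with an accurate estimate is counted only if $b<2e_j$. Summing geometric series gives

$$
\mathbb EY\le\tfrac{16}3\|\mathbf e\|_{\rm rms}^2+\tfrac13a^2 .
$$

Conversely, suppose $e_j>3a/2$, and let $b$ be the largest level with $3b/2<e_j$. Either $3b\ge e_j$ or $b>1/2$, so $b\ge e_j/4$. A draw of $j$ at this level is counted with probability at least $3/4$. Therefore

$$
\mathbb EY\ge\tfrac3{64}\big(\|\mathbf e\|_{\rm rms}^2-\tfrac94a^2\big).
$$

The two cases of the lemma thus have $\mathbb EY\le6a^2$ and $\mathbb EY\ge24a^2$, respectively. Since $BY$ is a sum of independent variables in $[0,1]$, the Chernoff bound gives error probability at most $e^{-2a^2B}\le\gamma$. ∎

### C. Predicting the matrix from a few rows

Let $\sigma$ be a full-rank state, let $\|O\|\le1$, and let $\sigma'\propto\exp(\ln\sigma+\eta O)$ be normalized. The Golden–Thompson inequality and Hoeffding's lemma give

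$$
\ln\operatorname{Tr}e^{\ln\sigma+\eta O}\le\ln\operatorname{Tr}(\sigma e^{\eta O})\le\eta\operatorname{Tr}(O\sigma)+\eta^2/2 .
$$

This yields the standard estimate [12]

$$
D(\rho\|\sigma')\le D(\rho\|\sigma)-\eta\operatorname{Tr}[O(\rho-\sigma)]+\eta^2/2 .
\tag{5}
$$

We keep one classical hypothesis $\sigma_j$ for each timestep, initially $I/d$. The predicted rows are $(\mathbf h_i)_j=\operatorname{Tr}(O_i\sigma_j)$. The potential

$$
\Phi=\frac1m\sum_jD(\rho_j\|\sigma_j)
$$

is nonnegative and is initially at most $n\ln2$.

To *update* with an estimate $\mathbf y$ of row $i$, apply the rule above at every timestep, with $O=O_i$ and $\eta=y_j-(\mathbf h_i)_j$. Completing the square in Eq. (5) gives

$$
\Phi'\le\Phi-\tfrac12\|\mathbf s_i-\mathbf h_i\|_{\rm rms}^2+\tfrac12\|\mathbf s_i-\mathbf y\|_{\rm rms}^2 .
\tag{6}
$$

Updating with an exact row that is mispredicted by more than $\epsilon$ lowers $\Phi$ by more than $\epsilon^2/2$. So every Pauli-signal matrix has at most $2n\ln2/\epsilon^2$ rows that determine all the others to RMSE $\epsilon$, however many timesteps there are. It remains to find such rows while using few shadow tests.

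### D. Single-qubit measurements: the sentinel protocol

Set

$$
a=\epsilon/92,\qquad L=\lceil6\ln(3M/\delta)\rceil,\qquad R=\lceil n/a^2\rceil+L .
$$

Let $\mathcal U$ be the set of unresolved rows, initially all of them. The protocol runs in epochs, and the hypotheses are carried over between epochs. An epoch starts with a counter $W=0$ and repeats the following step until $W=1$.

1. Store the current predictions for all rows in $\mathcal U$.
2. Draw a sentinel $i\in\mathcal U$ uniformly. Measure $O_i$ directly to obtain $\mathbf y$, using Lemma III.1 with accuracy $a$ and $\gamma=\delta/(3R)$.
3. If $\|\mathbf y-\mathbf h_i\|_{\rm rms}\le3a$, record a *hit* and increase $W$ by one. Otherwise record a *miss*, decrease $W$ by one, and update with $\mathbf y$.

At the end of the epoch, test all predictions stored during it. Use Lemma III.2 with accuracy parameter $4a$ and $\gamma=\delta/(3MR)$. For each row with an accepted prediction, output one such prediction and remove the row from $\mathcal U$. Stop when $\mathcal U$ is empty. Abort if more than $L$ epochs or $R$ steps would be needed.

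**Theorem III.3 (Sentinel protocol).** *Let $O_1,\dots,O_M$ be observables of norm at most one that admit a $v$-primitive. For arbitrary states $\rho_1,\dots,\rho_m$, the protocol satisfies Eq. (3) with probability at least $1-\delta$. It uses*

$$
\mathcal O\Big(\frac v{\epsilon^2}\log^2\frac1\epsilon\,\log\frac M\delta\,\log\frac{MR}\delta\;+\;\frac R{\epsilon^2}\Big(m+\log\frac R\delta\Big)\Big)
\tag{7}
$$

*shots. For Pauli strings of weight at most $w$, one can take $v=3^w$ and use only single-qubit Pauli measurements. In that case $R=\mathcal O(n/\epsilon^2)$ at constant $\delta$.*

*Proof.* Equation (7) is the cost of $L$ tests and $R$ sentinels. The last assertion follows from $M\le4^n$.

Consider an idealized run in which every sentinel estimate with error above $a$ is replaced by the exact row, and every wrong test verdict is corrected. There are at most $R$ estimates and $MR$ verdicts, and every subroutine call uses fresh shots. The real and idealized runs therefore differ with probability at most $2\delta/3$.

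In the idealized run every output has error below $23\cdot4a=\epsilon$. We bound the probability that it aborts.

*Number of steps.* A miss implies $\|\mathbf s_i-\mathbf h_i\|_{\rm rms}>2a$. By Eq. (6), it lowers $\Phi$ by at least $3a^2/2$. There are thus at most $n/(2a^2)$ misses in the whole run. Within an epoch, hits exceed misses by at most one. Hence $L$ epochs take at most $n/a^2+L\le R$ steps.

*Number of epochs.* Call a step *productive* if at least one third of the predictions it stores have error at most $4a$. A hit implies that the sampled row's prediction has error at most $4a$. An unproductive step is therefore a hit with probability at most $1/3$.

Since $\frac13\cdot2+\frac23\cdot\frac12=1$, the process $2^W$ is a supermartingale until the first productive step. It starts at $1$, and the epoch ends when it reaches $2$. Conditional on earlier epochs, the current epoch thus contains a productive step with probability at least $1/2$.

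When it does, the test removes at least a third of $\mathcal U$. Each epoch therefore multiplies $\mathbb E|\mathcal U|$ by at most $5/6$. The probability that rows remain after $L$ epochs is at most $M(5/6)^L\le\delta/3$. ∎

### E. Single-copy measurements: removing the factor $n$

With ancilla qubits prepared in known states, two stages suffice.

**Theorem III.4 (Two-stage protocol).** *For $M$ Pauli strings of weight at most $w$ and arbitrary states $\rho_1,\dots,\rho_m$, a single-copy protocol with one round of adaptivity satisfies Eq. (3) with probability at least $1-\delta$. Its shot count is*

$$
\mathcal O\Big(\frac{3^w}{\epsilon^2}\log^2\frac1\epsilon\,\log\frac M\delta\;+\;\frac{m+\log(M/\delta)}{\epsilon^4}\Big).
\tag{8}
$$

*Proof.* Put $a=\epsilon/23$, and test all pairs $(i,\mathbf 0)$ with $\gamma=\delta/(2M)$. Output zero for the accepted rows, and let $\mathcal H$ be the set of rejected rows. Except with probability $\delta/2$, all zero outputs are accurate and $\|\mathbf s_i\|_{\rm rms}>a$ for all $i\in\mathcal H$.

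Without taking further shots, find a finite ensemble of states $\tau$ such that

$$
g_i:=\mathbb E_\tau[\operatorname{Tr}(O_i\tau)]^2\ge a^2\qquad\text{for all }i\in\mathcal H,
$$

and abort if there is none. This condition depends only on $\mathcal H$. It is feasible when the test is correct, because the uniform ensemble on $\rho_1,\dots,\rho_m$ satisfies it.

For one shot at timestep $j$, draw $\tau$, prepare $\tau^T$ on $n$ ancillas, and measure $\rho_j\otimes\tau^T$ in the Bell basis. This basis diagonalizes every $O_i\otimes O_i^T$. It therefore gives signs $b_i$ with conditional means $S_{ij}\operatorname{Tr}(O_i\tau)$.

The variables $X_i=b_i\operatorname{Tr}(O_i\tau)/g_i$ have mean $S_{ij}$, second moment $1/g_i$ and magnitude at most $1/g_i$. They form an $a^{-2}$-primitive for $\mathcal H$, and the same primitive works at every timestep. Apply Lemma III.1 with accuracy $\epsilon$ and $\gamma=\delta/(2M)$. ∎

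We make no efficiency claim for finding or preparing the reference ensemble. The next reduction avoids that search, at the price of logarithmic factors and more rounds.

**Proposition III.5 (From most observables to all rows).** *Put $a=\epsilon/23$. Suppose that, for any state and any sublist $\mathcal U$, a $k$-shot routine returns estimates in $[-1,1]$ whose expected squared error, averaged over $\mathcal U$, is at most $a^2/2$. Given also a $v$-primitive, Eq. (3) can be achieved with probability at least $1-\delta$ and shot count*

$$
\mathcal O\Big(\Big[\frac v{\epsilon^2}\log^2\frac1\epsilon\,\log\frac M\delta+km\Big]\log\frac M\delta\Big).
$$

*Proof.* Use $L'=\lceil\log_2(2M/\delta)\rceil$ rounds. In each round, run the routine on the unresolved rows at every timestep. Test the resulting rows with accuracy parameter $a$ and $\gamma=\delta/(2ML')$, and output those accepted. By Markov's inequality, the expected fraction of rows with RMSE above $a$ is at most $1/2$. With all verdicts corrected, as above, rows remain at the end with probability at most $M2^{-L'}\le\delta/2$. Some verdict is wrong with probability at most $\delta/2$. ∎

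Li's single-copy routine is of this type [7, Theorem A.1, as stated in Sec. 2.4]. Take $M'\ge2$ observables of norm at most one with mean vector $\mathbf o$, and let $0<\eta\le1$. From $\mathcal O(\eta^{-2}\log^3M')$ shots, it gives an estimate $\widehat{\mathbf o}$ such that, for an auxiliary random vector $\bar{\mathbf o}$,

$$
\mathbb E\|\bar{\mathbf o}-\mathbf o\|_2^2\le\eta M'+M'^{-2},\qquad
\Pr\big(\|\widehat{\mathbf o}-\bar{\mathbf o}\|_\infty>\sqrt\eta/32\big)\le M'^{-2}.
$$

Repeat the entries of $\mathcal U$ equally often until $M'\ge\eta^{-1/2}$. After clipping and averaging the repeats, the mean squared error is at most $9\eta$, so we take $\eta=a^2/18$. The resulting cost per timestep is $\mathcal O(\epsilon^{-4}\log^3(M/\epsilon)\log(M/\delta))$, for arbitrary bounded observables in any dimension. None of our other results relies on Ref. [7].

### F. End-to-end guarantee

Let $\Omega$ be a list of $m$ timesteps, with repetitions allowed. Let $P_\Omega$ select the corresponding entries, and put $A=\sqrt{N/m}\,P_\Omega F^\dagger$. We use two standard results.

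First, there is a list with $m=\mathcal O(s\log^2(2s)\log2N)$ for which $A$ has restricted isometry constant $\delta_{2s}\le1/2$. A random list has this property with high probability [14]. We fix such a list, or use the full grid if that is shorter.

Second, suppose $\|A\mathbf x-\mathbf y\|_2\le\eta$. Then any minimizer $\mathbf x^*$ of $\|\mathbf z\|_1$ subject to $\|A\mathbf z-\mathbf y\|_2\le\eta$ satisfies

$$
\|\mathbf x^*-\mathbf x\|_2\le c_1\|\mathbf x-\mathbf x_s\|_1/\sqrt s+c_2\eta ,
$$

where $\mathbf x_s$ is a best $s$-term approximation and $c_1,c_2$ are absolute constants [15, Theorem 6.12].

The second result is deterministic, so correlations introduced by adaptivity do not affect it. After rescaling by $\sqrt{N/m}$, an RMSE of $\epsilon$ on $\Omega$ corresponds to $\eta=\sqrt N\epsilon$. Each protocol above therefore yields full-length rows that satisfy, simultaneously and with probability at least $1-\delta$,

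$$
\|\widehat{\mathbf s}_i-\mathbf s_i\|_{\rm rms}\le c_1\frac{\|F\mathbf s_i-(F\mathbf s_i)_s\|_1}{\sqrt{sN}}+c_2\epsilon .
\tag{9}
$$

This is the guarantee of Ref. [1] for both exact and approximate sparsity, now obtained at the cost (7) or (8).

Rescaling $\epsilon$ by a constant proves the upper bounds in Theorem I.1. For $T_{\rm na}$, and for $T_{\rm sc}$ when $3^w\le\epsilon^{-2}$, use Lemma III.1 directly with $v=3^w$ and $\gamma=\delta/M$.

## IV. Lower Bounds

In this section the targets are all strings of weight at most $w$. A protocol takes $T$ shots and succeeds with probability at least $2/3$ on every $s$-sparse sequence.

### A. Encoding independent states in a sparse sequence

The following lemma is proved in Appendix A.

**Lemma IV.1 (Sparse partition of unity).** *Let $r=\max\{1,\lfloor s/2\rfloor\}$. There are nonnegative vectors $\lambda_1,\dots,\lambda_r\in\mathbb R^N$ that sum to the all-ones vector and have these properties. Every linear combination of them is $s$-sparse under $F$, each $\lambda_\alpha$ has an entry of at least $1/2$, and for all real coefficients*

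$$
\Big\|\sum_\alpha c_\alpha\lambda_\alpha\Big\|_{\rm rms}^2\ge\frac1{2r}\sum_\alpha c_\alpha^2 .
\tag{10}
$$

We combine it with Assouad's method. Suppose that states $\varrho_\theta$, indexed by $\theta\in\{\pm1\}^K$, satisfy

$$
\operatorname{Tr}(P_k\varrho_\theta)=5\epsilon\theta_k
$$

for some signed target strings $P_1,\dots,P_K$. Let $\theta^k$ be $\theta$ with its $k$th sign flipped. For a POVM $\mathcal E$ with outcome distribution $\mathcal E(\varrho)$, define

$$
\mathcal I(\mathcal E)=\max_\theta\sum_kD\big(\mathcal E(\varrho_\theta)\,\|\,\mathcal E(\varrho_{\theta^k})\big).
$$

Draw $\Theta=(\theta_1,\dots,\theta_r)$ uniformly from $(\{\pm1\}^K)^r$ and set $\rho_j=\sum_\alpha\lambda_\alpha(j)\varrho_{\theta_\alpha}$. This is an $s$-sparse sequence of states.

**Lemma IV.2.** *The measurements $\mathcal E_1,\dots,\mathcal E_T$ that the protocol makes on this sequence satisfy $\mathbb E\sum_t\mathcal I(\mathcal E_t)\ge rK/13$.*

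*Proof.* The row of $P_k$ is $5\epsilon\sum_\alpha\theta_{\alpha k}\lambda_\alpha$. Decode its signs by choosing the nearest vector of this form to the estimate. On success, the decoded and true rows differ by at most $2\epsilon$. By Eq. (10), at most a fraction $0.08$ of the signs are then wrong. Overall, the expected fraction of wrong signs is at most $\frac13+\frac23(0.08)<0.4$.

Compare the transcript distribution under $\Theta$ with the one obtained by flipping the sign $(\alpha,k)$. The decoding bound shows that their total variation distance, averaged over $\Theta,\alpha,k$, is at least $0.2$. By the inequalities of Pinsker and Jensen, their average relative entropy is at least $0.08>1/13$.

Let $j_t$ be the timestep of shot $t$. By the chain rule and joint convexity, each of these relative entropies is at most

$$
\mathbb E\Big[\sum_t\lambda_\alpha(j_t)\,D\big(\mathcal E_t(\varrho_{\theta_\alpha})\,\|\,\mathcal E_t(\varrho_{\theta_\alpha^k})\big)\;\Big|\;\Theta\Big].
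$$

Sum over $k$ and $\alpha$, use $\sum_\alpha\lambda_\alpha(j)=1$, and average over $\Theta$. ∎

### B. General single-copy measurements

For a set $\mathcal Q$ of Pauli strings, define

$$
\beta(\mathcal Q)=\max_\tau\sum_{P\in\mathcal Q}[\operatorname{Tr}(P\tau)]^2,
$$

where $\tau$ ranges over states. This quantity also governs the single-state bounds of Refs. [4, 5]. By Cauchy–Schwarz, every signed sum of the strings in $\mathcal Q$ has norm at most $\sqrt{|\mathcal Q|\beta(\mathcal Q)}$.

For a POVM $\mathcal E=\{E_x\}$, put $\pi_x=\operatorname{Tr}E_x/d$ and $\langle P\rangle_x=\operatorname{Tr}(E_xP)/\operatorname{Tr}E_x$. Define $\iota(\mathcal E,P)=\sum_x\pi_x\langle P\rangle_x^2$. The $\pi_x$ sum to one, so

$$
\sum_{P\in\mathcal Q}\iota(\mathcal E,P)\le\beta(\mathcal Q).
$$

If two states satisfy $\varrho-\varrho'=\eta P/d$ and $\varrho'\succeq I/(2d)$, then bounding relative entropy by the $\chi^2$ divergence gives

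$$
D\big(\mathcal E(\varrho)\,\|\,\mathcal E(\varrho')\big)\le2\eta^2\iota(\mathcal E,P).
\tag{11}
$$

Let $\mathcal W$ consist of the strings of weight exactly $w$ on the first $2w$ qubits. The squared expectation values of all strings on these qubits sum to at most $4^w$. Also, $|\mathcal W|=\binom{2w}w3^w\ge12^w/(2\sqrt w)$. Hence

$$
\mathbb E_{P\in\mathcal W}\,\iota(\mathcal E,P)\le\kappa:=2\sqrt w\,3^{-w}.
\tag{12}
$$

We also need smaller sets with small $\beta$. They are constructed in Appendix B.

**Lemma IV.3.** *For every $u\ge1$ there is a nonempty set $\mathcal Q$ of weight-$u$ strings on $2u$ qubits with*

$$
|\mathcal Q|\,\beta(\mathcal Q)\le(10\epsilon)^{-2},\qquad
|\mathcal Q|/\beta(\mathcal Q)\ge c\,u^{-6}\min\{3^u,\epsilon^{-2}\}.
$$

**Theorem IV.4.** *Let $n\ge2w$.*

*(i) Every single-copy protocol has*

$$
T\ge c\Big(\frac{3^w}{\sqrt w\,\epsilon^2}+\frac{s\min\{3^w,\epsilon^{-2}\}}{w^6\epsilon^2}\Big).
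$$

*The factor $w^6$ can be omitted if $n\ge\min\{3^w,\epsilon^{-2}\}$.*

*(ii) Every nonadaptive single-copy protocol has $T\ge c\,s3^w/(\sqrt w\epsilon^2)$.*

*(iii) The bound in (ii) also holds for adaptive single-copy protocols if success means $\max_{i,j}|\widehat S_{ij}-S_{ij}|\le\epsilon$.*

*Proof.* For the second term of (i), take $\mathcal Q$ from Lemma IV.3 with $u=w$, and set

$$
\varrho_\theta=\frac1d\Big(I+5\epsilon\sum_{P\in\mathcal Q}\theta_PP\Big)\succeq\frac I{2d}.
$$

Equation (11) gives $\mathcal I(\mathcal E)\le200\epsilon^2\beta(\mathcal Q)$ for every POVM. Lemma IV.2 then gives $T\ge cr|\mathcal Q|/(\epsilon^2\beta(\mathcal Q))$, and $r\ge s/3$.

To remove $w^6$, use the ternary-tree construction [16]. It gives $3^u$ pairwise anticommuting strings of weight $u$ on $(3^u-1)/2$ qubits, and such a set has $\beta=1$. Choose the largest $u\le w$ with $3^u\le(10\epsilon)^{-2}$. If this $u$ is zero, use a single nonidentity string.

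For (ii), fix $P\in\mathcal W$ and apply Lemma IV.2 with $K=1$ and $\varrho_\pm=(I\pm5\epsilon P)/d$. This gives

$$
200\epsilon^2\,\mathbb E\sum_t\iota(\mathcal E_t,P)\ge r/13 .
$$

For a nonadaptive protocol, the distribution of the $\mathcal E_t$ does not depend on $P$. Averaging over $P$ and using Eq. (12) gives $200\epsilon^2\kappa T\ge r/13$.

For (iii), compare the null sequence $\rho_j=I/d$ with the sequence $\rho_j=(I+5\epsilon\lambda_\alpha(j)P)/d$. Their matrices differ by more than $2\epsilon$ in some entry. The transcripts therefore have total variation distance at least $1/3$ and relative entropy at least $2/9$. The chain rule and Eq. (11) give

$$
\tfrac29\le50\epsilon^2\,\mathbb E_{\rm null}\sum_t\lambda_\alpha(j_t)^2\iota(\mathcal E_t,P).
$$

Averaging over $\alpha$ and $P\in\mathcal W$ bounds the right side by $50\epsilon^2\kappa T/r$.

Finally, repeat this argument with $r=1$ and $\lambda_1\equiv1$. The two rows of $P$ then differ by $5\epsilon$ in RMSE, so the argument applies to criterion (3). It gives the first term of (i), which is the known single-state bound [5]. ∎

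Suppose $n\ge\max\{2w,\epsilon^{-2}\}$ and $s=N\to\infty$. Part (i), Lemma III.1 and Theorem III.4 then determine the optimal single-copy cost per timestep up to absolute constants. It is $\Theta(\epsilon^{-2}\min\{3^w,\epsilon^{-2}\})$.

### C. Is the factor $n$ necessary?

Each shot of the sentinel protocol measures only one string. When $w\ll n$, one might hope to measure many sentinels at once and replace $n$ by a polynomial in $w$. We show that this is impossible in general.

The proof uses commuting low-weight strings whose eigenvalues are hidden from product measurements. It draws on Bell-state data hiding [17] and on intersecting codes [18]. Stabilizer bases that are hard to distinguish locally also appear in Ref. [19]. Here the generators must have polylogarithmic weight, and a multiscale construction achieves this in Appendix C.

**Lemma IV.5.** *There is an absolute constant $C_0$ with the following property. For integers $k\ge1$ and $\mu\ge C_0\ln(2k)$, there is a linear map $G:\mathbb F_2^k\to(\mathbb F_2^2)^\nu$, with $\nu\le2\mu k$ sites, such that:*

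*(a) the image of each unit vector is nonzero on at most $2\mu(1+\log_2k)$ sites;*

*(b) if the image of a subspace $V$ at each site has dimension at most one, then $\dim V\le h:=1+\log_{3/2}k$.*

Assign two qubits to each site, and represent the letter $(b,b')\in\mathbb F_2^2$ by $(X\otimes X)^b(Z\otimes Z)^{b'}$. Let $g_y$ be the signed Pauli string representing $Gy$. These strings commute and satisfy $g_yg_{y'}=g_{y+y'}$. We identify $y$ with its support and write $g_i=g_{\{i\}}$.

**Lemma IV.6.** *For any product state $\phi$, the function*

$$
Z(\mathbf z)=\sum_{y\in\mathbb F_2^k}\langle g_y\rangle_\phi\prod_{i\in y}z_i
$$

*is positive on $[-\frac12,\frac12]^k$ and satisfies $\|\nabla\ln Z\|_2^2\le5h$ there. Changing one coordinate within this cube changes $Z$ by at most a factor of $3$.*

*Proof.* At a site with Bloch vectors $p$ and $q$, the three nonzero letters have expectation values $p_xq_x$, $p_zq_z$ and $-p_yq_y$. By Cauchy–Schwarz, this triple has $\ell_1$ norm at most one. It is therefore a convex combination of the six signed coordinate vectors.

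Each signed coordinate vector, together with the value $1$ on the zero letter, is a character of a line in $\mathbb F_2^2$, extended by zero. Multiplying over sites, we find that $y\mapsto\langle g_y\rangle_\phi$ is a convex combination of characters $\chi$ of subspaces $V$, each extended by zero. By Lemma IV.5(b), all these subspaces have dimension at most $h$.

Thus $Z$ is a convex combination of functions

$$
Z_{V,\chi}(\mathbf z)=\sum_{y\in V}\chi(y)\prod_{i\in y}z_i=|V|\Pr(\mathcal C).
$$

Here $\xi_1,\dots,\xi_k$ are independent signs with means $z_i$, and $\mathcal C$ is the event that $\prod_{i\in y}\xi_i=\chi(y)$ for all $y\in V$.

The event $\mathcal C$ is a consistent linear system of rank at most $h$. It prescribes at most $h$ of the signs as functions of the others. Each sign takes each value with probability between $1/4$ and $3/4$. This proves $\Pr(\mathcal C)\ge4^{-h}$, as well as the claim about the factor $3$.

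Differentiation gives

$$
\partial_i\ln Z_{V,\chi}=\frac{\mathbb E[\xi_i\mid\mathcal C]-z_i}{1-z_i^2}.
$$

We now use the entropy argument of Ref. [20]. The conditional distribution of $\xi$ has relative entropy $-\ln\Pr(\mathcal C)\le h\ln4$ with respect to the original product distribution. This is at least the sum of the relative entropies of the marginals. By Pinsker's inequality,

$$
\tfrac12\sum_i\big(\mathbb E[\xi_i\mid\mathcal C]-z_i\big)^2\le h\ln4 .
$$

Hence $\|\nabla\ln Z_{V,\chi}\|_2^2\le\frac{32}9h\ln4\le5h$. The bound passes to $Z$, because $\nabla\ln Z$ is a convex combination of these gradients. ∎

**Theorem IV.7.** *If $n\ge w\ge C\ln^2(n/\epsilon)$ for a sufficiently large absolute constant $C$, every single-qubit protocol has*

$$
T\ge\frac{c\,s\,n}{\epsilon^4\ln^8(n/\epsilon)} .
$$

*Proof.* Put $\Lambda=\ln(n/\epsilon)$ and choose

$$
u=\lceil\log_3\epsilon^{-2}\rceil,\qquad \mu=\lceil C_0\ln2n\rceil,\qquad k=\lfloor n/(2u+4\mu)\rfloor .
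$$

Then $k\ge1$, $k\ge cn/\Lambda$, and $u,\mu,h=\mathcal O(\Lambda)$.

Place the strings $g_i$ on at most $4\mu k$ qubits. On $k$ further disjoint blocks of $2u$ qubits, place copies $\mathcal Q_i$ of the set $\mathcal Q$ from Lemma IV.3. Define

$$
A_i=5\epsilon\sum_{Q\in\mathcal Q_i}\theta_{iQ}Q,\qquad
\varrho_\theta=\frac1d\prod_{i=1}^k(I+g_iA_i)=\frac1d\sum_yg_y\prod_{i\in y}A_i .
$$

The factors commute, $\|A_i\|\le1/2$, and the $A_i$ are traceless operators on distinct blocks. So $\varrho_\theta$ is a state, and $\operatorname{Tr}(g_iQ\varrho_\theta)=5\epsilon\theta_{iQ}$. Each of the $K=k|\mathcal Q|$ strings $g_iQ$ has weight at most $u+4\mu(1+\log_2k)=\mathcal O(\Lambda^2)$. For large $C$ they are all targets, up to sign.

Let $\mathcal E$ be a POVM whose elements are proportional to product states. Outcome $x$ has probability $p(x)=\pi_xZ_x(\mathbf z)$, where $Z_x$ is as in Lemma IV.6 and $z_i=\langle A_i\rangle_x$.

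Flipping $\theta_{iQ}$ changes only $z_i$, by $\pm10\epsilon\langle Q\rangle_x$. The function $Z_x$ is affine in $z_i$, and the new distribution satisfies $p'\ge p/3$. Consequently,

$$
D(p\|p')\le\sum_x\frac{(p(x)-p'(x))^2}{p'(x)}
\le300\epsilon^2\sum_xp(x)\,\langle Q\rangle_x^2\,(\partial_i\ln Z_x)^2 .
$$

Summing first over $Q\in\mathcal Q_i$ and then over $i$ gives $\mathcal I(\mathcal E)\le1500\epsilon^2\beta(\mathcal Q)h$. Lemmas IV.2 and IV.3 now yield

$$
T\ge\frac{c\,rk|\mathcal Q|}{\epsilon^2\beta(\mathcal Q)h}\ge\frac{c\,s\,n}{\epsilon^4\Lambda^8}.\qquad∎
$$

Theorems IV.4 and IV.7 supply the lower bounds in Theorem I.1 and complete its proof.

## V. Conclusion

We have determined, up to polylogarithmic factors, how many single-copy shots are needed to reconstruct the Pauli-signal matrix when $n\ge2w$. CSST is optimal among nonadaptive protocols, and among all single-copy protocols when $3^w\le\epsilon^{-2}$. At higher weight, adaptivity turns the factor $3^w$ into a one-time cost. Over a long sequence, the exponential advantage of two-copy measurements for Pauli estimation then disappears from the cost per timestep.

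The results have three limitations. First, the constants are large, so we claim no advantage at the small system sizes simulated in Ref. [1]. Second, the sentinel protocol stores $2^n\times2^n$ hypotheses, so its classical cost is polynomial in $M$ only when $M$ is exponential in $n$. Third, the lower bounds concern the class of all sparse sequences. A promise that the dynamics has a local, time-independent Lindblad generator could lower the cost.

The main case left open is that of single-qubit measurements with $3^w>\epsilon^{-2}$ and $w=o(\log^2(n/\epsilon))$. There, Theorem IV.7 does not apply, and our upper and lower bounds need not match.

## Appendix A: A sparse partition of unity

We prove Lemma IV.1. For $s=1$, take the all-ones vector. Otherwise use the normalized Fejér kernel

$$
K_q(x)=\frac1q\sum_{|l|<q}\Big(1-\frac{|l|}q\Big)e^{ilx}\ge0 .
$$

If $x_1,\dots,x_q$ are equally spaced on the circle, then $\sum_\alpha K_q(x-x_\alpha)=1$.

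For real coefficients, put $f(x)=\sum_\alpha c_\alpha K_q(x-x_\alpha)$ and $\hat c_l=q^{-1}\sum_\alpha c_\alpha e^{-ilx_\alpha}$. The sequence $|\hat c_l|$ has period $q$. By Parseval's identity,

$$
\frac1{2\pi}\int_0^{2\pi}f^2
=\sum_{l=0}^{q-1}\Big[\Big(1-\frac lq\Big)^2+\Big(\frac lq\Big)^2\Big]|\hat c_l|^2
\ge\frac1{2q}\sum_\alpha c_\alpha^2 .
\tag{A1}
$$

*DFT.* Take $q=r$, and let $\lambda_\alpha$ sample $K_q(x-x_\alpha)$ at the points $2\pi j/N$. At most $2r-1\le s$ frequencies occur. Since $f^2$ has degree less than $N$, its grid average equals its average over the circle. Equation (10) follows from Eq. (A1).

*DCT-II.* Take $q=2r$, with the points $\pm x_\alpha$, where $x_\alpha=\pi(\alpha-\frac12)/r$ for $1\le\alpha\le r$. Let $\lambda_\alpha$ sample $K_q(x-x_\alpha)+K_q(x+x_\alpha)$ at the points $\pi(j-\frac12)/N$, $1\le j\le N$. Every linear combination $f$ uses only the first $2r\le s$ cosine modes. The grid and its reflection form $2N$ equally spaced points, and $f^2$ is even with degree less than $2N$. So Eq. (A1), with each coefficient appearing twice, again gives Eq. (10).

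In both cases, $\lambda_\alpha$ has mean $1/r$ and mean square at least $1/(2r)$. Its largest entry is therefore at least $1/2$. ∎

## Appendix B: Small sets of incompatible Pauli strings

We prove Lemma IV.3. Form $\mathcal Q_0$ by keeping each weight-$u$ string on $2u$ qubits independently with probability $4^{-u}$. Its expected size is at least $3^u/(2\sqrt u)\ge3/2$. By the Chernoff bound,

$$
|\mathcal Q_0|\ge3^u/(4\sqrt u)
\tag{B1}
$$

with probability at least $1-e^{-3/16}>0.17$.

Fix $b=2^{-l}$ with $l\ge1$. We first construct a finite set of states that approximates all Pauli expectation values of any state $\tau$ to within $b/2$.

Start from the maximally mixed state. Whenever a string is mispredicted by more than $b/2$, apply Eq. (5) with $\eta=\pm b/2$ of the appropriate sign. Each update lowers the relative entropy by at least $b^2/8$, so there are at most $12u/b^2$ updates. Pad the sequence of updates to this length with the identity string. Each update has at most $2\cdot16^u$ choices, so there are at most $\exp(42u^2/b^2)$ possible final states $\sigma$.

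For any such $\sigma$, at most $4^{u+1}/b^2$ strings have $|\operatorname{Tr}(P\sigma)|\ge b/2$. The expected number of them in $\mathcal Q_0$ is at most $4/b^2$. By the Chernoff bound, the number reaches $100u^2/b^2$ with probability at most $2^{-100u^2/b^2}$.

A union bound over $\sigma$ and $l$ has total probability at most $\sum_{l\ge1}\exp(-27\cdot4^l)<0.01$. Hence some $\mathcal Q_0$ satisfies Eq. (B1) and also

$$
\#\{P\in\mathcal Q_0:|\operatorname{Tr}(P\tau)|\ge2^{-l}\}\le100u^24^l\qquad\text{for all }\tau\text{ and }l\ge1 .
$$

For each $l=1,\dots,2u$, expectation values with magnitude in $[2^{-l},2^{1-l}]$ contribute at most $400u^2$ to the sum of squares. All smaller values together contribute at most $1$. Thus $\beta(\mathcal Q_0)\le\beta_0:=801u^3$.

If $(10\epsilon)^{-2}\ge\beta_0$, let $\mathcal Q$ be any subset of $\mathcal Q_0$ of size $\min\{|\mathcal Q_0|,\lfloor(10\epsilon)^{-2}/\beta_0\rfloor\}$. Both inequalities of the lemma follow from $\beta(\mathcal Q)\le\beta_0$ and Eq. (B1). Otherwise $\epsilon^{-2}<100\beta_0$, and a single string satisfies both. ∎

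## Appendix C: A low-weight hiding code

We prove Lemma IV.5. Arrange the sites in layers $l=0,\dots,J$, where $J=\lfloor\log_2k\rfloor$ and layer $l$ has $\mu2^l$ sites. The total number of sites is at most $2\mu k$.

At each site of layer $l$, declare each index $i\in\{1,\dots,k\}$ *active* independently with probability $2^{-l}$. An active index receives an independent uniform letter from $\mathbb F_2^2$, and an inactive index receives zero. These letters define the images of the unit vectors, and hence $G$.

Each index is active at $\mu(J+1)$ sites in expectation. By the Chernoff bound, property (a) fails with probability at most $ke^{-\mu/3}$.

Call two nonzero vectors $y,y'$ *balanced* if, with $t=|y\cup y'|$, both $|y\setminus y'|$ and $|y'\setminus y|$ are at least $t/5$. Say that they *conflict* at a site if their images there are nonzero and distinct.

For a balanced pair, consider the layer with $2^l\le t<2^{l+1}$. At each of its sites, both set differences contain an active index with probability at least $(1-e^{-1/5})^2$. On that event, the two images are independent and uniform, so they conflict with probability $3/8$. Each site therefore gives a conflict with probability greater than $1/100$.

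The layer has more than $\mu t/2$ independent sites, so the pair has no conflict with probability at most $e^{-\mu t/200}$. There are at most $(3k)^t$ pairs whose union has size $t$. For sufficiently large $C_0$,

$$
ke^{-\mu/3}+\sum_{t\ge1}\big(3ke^{-\mu/200}\big)^t<1 .
$$

We may therefore fix a map $G$ that satisfies (a) and for which every balanced pair conflicts at some site.

Now let $V$ be as in (b). No two of its elements conflict, so it contains no balanced pair. Choose a basis of $V$ with minimum total Hamming weight. Any two distinct basis vectors satisfy $|y+y'|\ge\max\{|y|,|y'|\}$, since otherwise we could replace the heavier one by their sum.

Suppose two distinct basis vectors had $|y|\le|y'|\le\frac32|y|$. Then

$$
|y'\setminus y|\ge|y\setminus y'|=\frac{|y|+|y+y'|-|y'|}2\ge\frac{|y|}2\ge\frac{|y\cup y'|}5,
$$

so they would be balanced. The sorted weights of the basis vectors must therefore grow by a factor of more than $3/2$ at each step. They lie between $1$ and $k$, which gives $\dim V\le1+\log_{3/2}k$. ∎
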